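\documentclass[journal]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secsasm}[secthm]{Standing Assumption}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\vc}{{\mathbf c}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\title{Controller Reduction by Generalized Differential Balancing: Exact Worst-Case Limits for Odd Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much can be discarded in controller reduction by generalized differential (GD) $H_\infty$-balancing. The plants have constant input matrices and linear outputs, and satisfy Kawano's GD Riccati conditions at a level $\gamma>1$. The discarded characteristic values enter our results through one angle $\Theta$. First, among plants with odd drift and given discarded values, the truncated controller always yields a stable closed loop if and only if $\Theta\le2\arctan\beta-\arcsin\beta$, where $\beta=\sqrt{1-\gamma^{-2}}$. Below this threshold we find the exact worst-case $L_2$-gain. Next, scaling the same controller by one number extends stability to $\Theta\le\arcsin(1/\gamma)$. Beyond this angle, there is a truncated model such that every smooth finite-dimensional controller stabilizing it exponentially fails on some linear plant with that truncation. Finally, the sufficient conditions extend, with a larger angle, to non-odd drifts having a finite asymmetry constant. Stability is exponential if the Riccati conditions hold with a positive decay rate; the impossibility result uses rate zero.
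\end{abstract}

\section{Introduction}
A reduced-order controller is designed for a truncated model but operates on the full-order plant. Balancing methods are attractive because the success of this step can be tested in advance, from the discarded characteristic values. For linear systems, Mustafa and Glover~\cite{MG:91} obtained such a test for $H_\infty$-balancing from the small gain theorem, and it remains in use for large-scale design~\cite{BHW:21}. A priori bounds for other reduction schemes are given in~\cite{EJL:01,JELS:05,Vinnicombe:01}. The nonlinear theories in~\cite{PF:97,YW:01} rest on Hamilton--Jacobi equations or inequalities.

Kawano~\cite{Kawano:21} replaced these by matrix inequalities through generalized differential (GD) $H_\infty$-balancing. Let $\gamma>1$ be the design level, $\beta:=\sqrt{1-\gamma^{-2}}$, and let $\pi_{r+1},\dots,\pi_n$ be the discarded values. The main result there, \cite[Theorem~4.4]{Kawano:21}, assumes that the drift is odd, that $\pi_r>\pi_{r+1}$, and that
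\begin{align}
\rho_r(1+\gamma\beta^{-1})<1,\quad
\rho_r:=2\sum_{i=r+1}^n\frac{\beta\pi_i}{\sqrt{1+\beta^2\pi_i^2}},
\label{old}
\end{align}
which is also the test of~\cite{MG:91}. It concludes exponential stability, given a positive decay rate, and the $L_2$-gain bound
\begin{align}
\beta^{-1}\bar\gamma,\quad
\bar\gamma:=\frac{\beta\gamma+\rho_r(\gamma+\beta)}{\beta-\rho_r(\gamma+\beta)}.
\label{oldgain}
\end{align}
Finding a less conservative condition is left open in~\cite{Kawano:21}. We know of no later improvement of~\eqref{old} for this controller, even for linear plants.

Our first objective is to find the best possible condition. For odd drifts, let $\Theta$ be the sum of $2\arctan(\beta\pi_i)$ over the distinct discarded values. We prove stability for $\Theta\le2\arctan\beta-\arcsin\beta$, and a gain bound smaller than~\eqref{oldgain} below this threshold. Both are exact in the worst case over plants, for every $\gamma$ and every list of discarded values.

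The second objective is to decide whether another controller can tolerate more. Multiplying the input and output of the same controller by one explicit number raises the threshold to $\arcsin(1/\gamma)$. As $\gamma\to1$, this angle tends to $\pi/2$, whereas the angle allowed by~\eqref{old} tends to zero. We then show that, over plants with nonnegative decay rate, the new threshold cannot be exceeded by any smooth finite-dimensional stabilizing design that sees only the truncated model and the characteristic values.

The last objective is to relax oddness, a symmetry also imposed for model reduction in~\cite{BVS:13,Redmann:25}. Our sufficient conditions hold, with a larger $\Theta$, if an asymmetry constant is finite. This covers every drift with a bounded Jacobian, provided that the decay rate is positive. We do not claim optimality for this extension.

Several tools come from earlier work. Storage functions built from the sum and difference of two states appear in~\cite{SR:04,BVS:13,Kawano:21}, and models are compared under a common coprime-factor input in~\cite{PF:97,Kawano:21,DR:23}. Adding angles is the principle of the arcsine inequalities in~\cite{QD:92,Vinnicombe:01,ZKQ:20}. Linear arguments of this kind rescale trajectories, which is not possible for our plants. We instead show that the truncation steps and the reduced closed loop have supply rates in one family of quadratic forms, whose parameter adds under interconnection. Our worst-case plants use the balanced parametrization of~\cite{OM:89}; see~\cite{RDEG:20} for the related tightness of Lyapunov balanced truncation.

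Section~\ref{GD:sec} sets up the problem. Section~\ref{CR:sec} states the results and outlines the analysis. Sections~\ref{Ex:sec} and~\ref{Con:sec} contain examples and conclusions. The proofs are collected in the Appendices.

{\it Notation}: We write $|x|$ for the Euclidean norm, $|x|_P^2:=x^\top Px$, and $\|\cdot\|$ for the norm of $L_2[0,\infty)$. The semidefinite order is $\preceq$, the Jacobian of $f$ is $\partial f$, and $(a,b)$ is a stacked column vector. The imaginary unit is $\ii$, and $A^*$ is the conjugate transpose of $A$.

\section{Generalized Differential $H_\infty$-Balancing}\label{GD:sec}
In this section, we recall the setting of~\cite{Kawano:21} and define the angle $\Theta$.

\subsection{Riccati Inequalities and Reduced-Order Controllers}
Let $f:\bR^n\to\bR^n$ be of class $C^1$ with $f(0)=0$. The plant is
\begin{align}
G:\left\{\begin{array}{l}
\dot x=f(x)+B(u+w_u),\\
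z_u=u,\quad z_y=Cx,\quad y=Cx+w_y,
\end{array}\right.
\label{plant}
\end{align}
with $w:=(w_u,w_y)$ and $z:=(z_u,z_y)$. Fix $\gamma>1$ and put
\begin{align*}
\alpha:=\arcsin(1/\gamma),\quad\beta:=\cos\alpha.
\end{align*}
For $\varepsilon\ge0$ and $\Pi={\rm diag}\{\pi_1,\dots,\pi_n\}$ with $\pi_1\ge\dots\ge\pi_n>0$, define the Riccati residuals
\begin{align*}
R_P(x):={}&-\Pi\partial f(x)-\partial^\top f(x)\Pi-\varepsilon\Pi\\
&+\beta^2\Pi BB^\top\Pi-C^\top C,\\
R_Q(x):={}&-\Pi^{-1}\partial f(x)-\partial^\top f(x)\Pi^{-1}-\varepsilon\Pi^{-1}\\
&+\beta^2C^\top C-\Pi^{-1}BB^\top\Pi^{-1}.
\end{align*}

\begin{secsasm}\label{asm}
$\pi_1<\gamma$, and $0\preceq R_P(x)\preceq\gamma^2R_Q(x)$ for all $x\in\bR^n$. \red
\end{secsasm}

This is items I)--III) of~\cite[Theorem~4.2]{Kawano:21} in balanced coordinates, where $P_\infty=Q_\infty=\Pi$. The matrix $R_\infty(x)$ used there is any matrix between $R_P(x)$ and $\gamma^2R_Q(x)$.

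Fix $1\le r<n$. Let $f_r(x_r)$ consist of the first $r$ entries of $f(x_r,0)$, and let $B_1$, $C_1$, $\Pi_1$ be the corresponding blocks of $B$, $C$, $\Pi$. The truncated model $G_r$ is~\eqref{plant} with the data $(f_r,B_1,C_1)$. With $Z:=\gamma^2\Pi_1^{-1}-\Pi_1\succ0$ and $k>0$, consider
\begin{align}
K_r^k:\left\{\begin{array}{l}
\dot x_c=f_r(x_c)-\beta^2B_1B_1^\top\Pi_1x_c\\
\qquad\;-\gamma^2Z^{-1}C_1^\top(C_1x_c-ky),\\
u=-kB_1^\top\Pi_1x_c.
\end{array}\right.
\label{con}
\end{align}
The controller of~\cite{Kawano:21} is $K_r:=K_r^1$.

We denote a closed loop by $\Gamma(G,K)$. Its \emph{gain} is the $L_2$-gain from $w$ to $z$ at zero initial state. We call it \emph{$\varepsilon$-stable} if, for some $c>0$, all solutions with $w=0$ satisfy
\begin{align*}
|(x(t),x_c(t))|\le ce^{-\varepsilon t/2}|(x(0),x_c(0))|,\quad t\ge0.
\end{align*}
This gives global exponential stability (GES) for $\varepsilon>0$ and Lyapunov stability for $\varepsilon=0$.

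\subsection{The Truncation Angle}
For two states $x,x'$, let
\begin{align*}
D_Q(x,x'):=\int_0^1|x-x'|^2_{R_Q(sx+(1-s)x')}\,ds,
\end{align*}
and define $D_P$ from $R_P$ in the same way.

\begin{secdefn}
A number $\kappa\ge1$ is an \emph{asymmetry constant} if, for all $x,x'\in\bR^n$,
\begin{align}
D_Q(x,x')\le2\kappa^2\big(D_Q(x,0)+D_Q(x',0)\big).
\label{kappa}
\end{align}
\red
\end{secdefn}

\begin{secprop}\label{prop:kappa}
The following statements hold.
\begin{enumerate}
\item If $f$ is odd, then~\eqref{kappa} holds with $\kappa=1$.
\item If $R_0\preceq R_Q(x)\preceq\kappa^2R_0$ for all $x$ and a constant $R_0\succeq0$, then~\eqref{kappa} holds.
\item If $\partial f$ is bounded and $\varepsilon>0$, then replacing $\varepsilon$ by $\varepsilon/2$ preserves Assumption~\ref{asm} and yields a finite asymmetry constant. \red
\end{enumerate}
\end{secprop}

Let $\nu_1>\dots>\nu_N$ be the distinct numbers among $\pi_{r+1},\dots,\pi_n$. The \emph{truncation angle} is
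\begin{align}
\Theta:=2\sum_{j=1}^N\theta_j,\quad
\theta_j:=\arcsin\frac{\kappa\beta\nu_j}{\sqrt{1+\beta^2\nu_j^2}}.
\label{Theta}
\end{align}
For odd $f$ we always take $\kappa=1$, so that $\theta_j=\arctan(\beta\nu_j)$.

\section{Controller Reduction}\label{CR:sec}
In this section, we first give the guarantees and then show that they are optimal for odd drifts.

\subsection{Stability and Performance}
Define $\tau:=\tan(\Theta/2)$ and
\begin{align}
\Theta_\star&:=2\arctan\beta-\arcsin\beta\in(0,\alpha),\nonumber\\
\gamma_r&:=\frac{\beta\gamma+(\gamma+1)\tau}{\beta-(\gamma+1)(2-\gamma^{-1})\tau},\label{gammar}\\
\hat\gamma_r&:=\beta^{-1}\cot(\alpha-\Theta).\nonumber
\end{align}
Our main theorem reads as follows.

\begin{secthm}\label{thm:main}
Consider the plant~\eqref{plant}, and suppose that
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item Assumption~\ref{asm} holds for some $\varepsilon\ge0$;
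\item $\kappa$ is an asymmetry constant with $\kappa\beta\nu_1<\sqrt{1+\beta^2\nu_1^2}$ (automatic for odd $f$).
\end{enumerate}
Then,
\begin{enumerate}
\item $\Gamma(G,K_r)$ is $\varepsilon$-stable if $\Theta\le\Theta_\star$, and its gain is at most $\gamma_r$ if $\Theta<\Theta_\star$;
\item if $\Theta\le\alpha$ and $k=\beta/\cos(\alpha-\Theta)$, then $\Gamma(G,K_r^k)$ is $\varepsilon$-stable, and its gain is at most $\hat\gamma_r$ if $\Theta<\alpha$. \red
\end{enumerate}
\end{secthm}

No gap $\pi_r>\pi_{r+1}$ is needed, repeated values count once, and the decay rate is retained. Moreover, $\gamma_r$ and $\hat\gamma_r$ tend to $\gamma$ as $\Theta\to0$, while~\eqref{oldgain} always exceeds $\gamma/\beta$. The next statement shows that the theorem contains~\cite[Theorem~4.4]{Kawano:21}.

\begin{secprop}\label{prop:compare}
If $f$ is odd and~\eqref{old} holds, then $\Theta<\Theta_\star$ and $\hat\gamma_r<\gamma_r<\bar\gamma$. \red
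\end{secprop}

\begin{secrem}
The linear gain bound of~\cite{MG:91}, as stated in~\cite[Eq.~(16)]{BHW:21}, is $\bar\gamma$ with the larger numerator $\beta\gamma+\rho_r(1+\beta+2\gamma)$. It is therefore improved as well. \red
\end{secrem}

\subsection{Optimality}
Throughout this subsection, $\gamma>1$ and $\gamma>\nu_1>\dots>\nu_N>0$ are arbitrary, and $\Theta=2\sum_j\arctan(\beta\nu_j)$. Let $\mathcal L$ be the set of single-input single-output linear plants of order $r+N$, for any $r\ge1$, that satisfy Assumption~\ref{asm} with some $\varepsilon>0$, with $\pi_r>\nu_1$, and with discarded values $\nu_1,\dots,\nu_N$.

\begin{secthm}\label{thm:sharp}
The following statements hold.
\begin{enumerate}
\item If $\Theta>\Theta_\star$, then $\Gamma(G,K_r)$ is unstable for some $G\in\mathcal L$.
\item If $\Theta<\Theta_\star$, the supremum over $\mathcal L$ of the gain of $\Gamma(G,K_r)$ equals $\gamma_r$.
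\item If $\Theta<\alpha$, the supremum over $\mathcal L$ of the gain of $\Gamma(G,K_r^k)$ is at least $\hat\gamma_r$ for each $k>0$, with equality for $k=\beta/\cos(\alpha-\Theta)$. \red
\end{enumerate}
\end{secthm}

Thus the worst case over odd nonlinear plants is the same as over linear ones.

We next allow controllers of any order and structure. A \emph{stabilizer} of $G_r$ is a finite-dimensional system $\dot x_c=F_c(x_c,y)$, $u=H_c(x_c,y)$, with $C^1$ maps vanishing at the origin, that makes the origin of its loop with $G_r$ locally exponentially stable.

\begin{secthm}\label{thm:universal}
Suppose that $\Theta>\alpha$. Then there are $\nu_0\in(\nu_1,\gamma)$ and a linear model $G_r$ with two states, inputs and outputs, with the following property. For every stabilizer $K$ of $G_r$, there is a linear plant $G$ such that
\begin{enumerate}
\item Assumption~\ref{asm} holds with $\varepsilon=0$ and $\Pi={\rm diag}\{\nu_0I_2,\dots,\nu_NI_2\}$;
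\item the truncation of $G$ to order two is $G_r$;
\item the origin of $\Gamma(G,K)$ is unstable. \red
\end{enumerate}
\end{secthm}

Hence, for odd plants, a stabilizer chosen from $G_r$, $\Pi$, $\gamma$ and $\varepsilon\ge0$ can guarantee $\varepsilon$-stability exactly when $\Theta\le\alpha$. The controller~\eqref{con} attains this limit with order $r$.

\begin{secrem}
These are worst-case statements. A particular plant may tolerate a larger angle. Theorem~\ref{thm:universal} also does not restrict methods that use the discarded dynamics, such as the Hankel-norm based approximations of linear systems in~\cite{Vinnicombe:01}. \red
\end{secrem}

\subsection{Analysis for Proving Theorem~\ref{thm:main}}
Write $\cD V:=\dot V+\varepsilon V$, where $\dot V$ is the derivative along the vector field. The inequalities below hold at every value of the states and inputs. All supply rates are of the form
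\begin{align*}
S_a(\zeta,\zeta'):=\frac{(|\zeta|^2+|\zeta'|^2)\cos a-2\zeta^\top\zeta'}{\sin a},\quad0<a<\pi.
\end{align*}
This is twice the classical action of a harmonic oscillator moving from $\zeta$ to $\zeta'$ in time $a$, and it obeys the usual composition rule.

\begin{seclem}\label{lem:add}
If $a,b>0$ and $a+b<\pi$, then $S_{a+b}(\zeta,\zeta'')\le S_a(\zeta,\zeta')+S_b(\zeta',\zeta'')$. \red
\end{seclem}

For $j=0,\dots,N$, let $E_j$ be the coordinate projection that keeps the first $r$ coordinates and the discarded coordinates with values $\nu_1,\dots,\nu_j$. Consider the models
\begin{align*}
\dot x^j=E_j(f(x^j)+Bu^j),\quad\zeta^j:=(u^j,\beta Cx^j),
\end{align*}
with $x^j\in{\rm im}\,E_j$. Model $N$ is the plant. Model $0$ is $G_r$ once ${\rm im}\,E_0$ is identified with $\bR^r$.

\begin{seclem}\label{lem:step}
Under items I) and II) of Theorem~\ref{thm:main}, for each $j\ge1$ there is a positive definite quadratic form $V_j(x^{j-1},x^j)$ such that
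\begin{align*}
\cD V_j\le-S_{2\theta_j}(\zeta^{j-1},\zeta^j)
\end{align*}
whenever $u^j-u^{j-1}=-\beta^2B^\top\Pi(x^j-x^{j-1})$. \red
\end{seclem}

The last lemma is the dissipation inequality behind~\cite[Theorem~4.2]{Kawano:21}, applied to $G_r$. What we add is that its supply rate belongs to the same family.

\begin{seclem}\label{lem:loop}
Let $\eta:=(\beta u/k,ky)$, where $y$ and $u$ are the input and output of~\eqref{con}. For all $u^0$ and $y$, the form $V_0:=\beta\gamma^{-1}(|x^0|_{\Pi_1}^2+|x^0-x_c|_Z^2)$ satisfies $\cD V_0\le S_\alpha(\zeta^0,\eta)$. \red
\end{seclem}

The controller thus provides the angle $\alpha$, and the $j$-th truncation step consumes $2\theta_j$. The proof adds these inequalities and then eliminates the intermediate states.

\section{Examples}\label{Ex:sec}
\subsection{Admissible Angles}
For odd $f$, condition~\eqref{old} forces $\Theta<\Theta_{\rm sg}:=2\arcsin\frac{\beta}{2(\beta+\gamma)}$; see the proof of Proposition~\ref{prop:compare}. The three thresholds compare as follows.
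\begin{center}
\begin{tabular}{c|cccc}
$\gamma$ & $1.05$ & $1.25$ & $2$ & $5$\\ \hline
$\Theta_{\rm sg}$ & $12.9^\circ$ & $18.7^\circ$ & $17.4^\circ$ & $9.4^\circ$\\
$\Theta_\star$ & $16.2^\circ$ & $25.1^\circ$ & $21.8^\circ$ & $10.4^\circ$\\
$\alpha$ & $72.2^\circ$ & $53.1^\circ$ & $30.0^\circ$ & $11.5^\circ$
\end{tabular}
\end{center}
The ratio $\alpha/\Theta_{\rm sg}$ is unbounded as $\gamma\to1$. As $\gamma\to\infty$, all three are asymptotic to $1/\gamma$, so our converse results also show that~\eqref{old} is asymptotically sharp in that regime.

\subsection{Odd and Non-Odd Plants}
Let $\gamma=5/4$, so $\beta=3/5$. Take $\varepsilon=0.01$, $(\mu_1,\mu_2)=(0.72,0.2)$, $A_{jl}=(\mu_j\mu_l-1)/(\mu_j+\mu_l)$, $B=C^\top=\beta^{-1/2}(1,1)$, and
\begin{align*}
f(x)=(A-\tfrac{\varepsilon}{2}I)x-(\phi(x_1),\phi(x_2)),
\end{align*}
where $\phi\in C^1$ is nondecreasing and $\phi(0)=0$. For $\Pi={\rm diag}\{6/5,1/3\}$ and $\Lambda={\rm diag}\{\phi'(x_1),\phi'(x_2)\}$, one finds $R_P=2\Pi\Lambda$ and $R_Q=2\Pi^{-1}\Lambda$. Hence Assumption~\ref{asm} holds. We take $r=1$.

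For $\phi(s)=s^3$, the open loop is unstable. The test~\eqref{old} fails, since its left-hand side is about $1.21$. However, $\tau=1/5<2/9=\tan(\Theta_\star/2)$. Thus $K_r$ achieves GES with gain at most $20$. The scaling $k=39/56$ lowers the bound to $280/99<2.83$.

Next, let $\phi$ be any function, odd or not, with $d\le\phi'\le4d$ for some $d>0$. Proposition~\ref{prop:kappa} gives $\kappa=2$, and $\Theta\approx46.2^\circ<\alpha$. The scaled controller achieves GES with gain at most $13.7$.

\section{Conclusion}\label{Con:sec}
For odd plants satisfying the GD Riccati conditions, we have found the exact worst-case stability threshold and gain of the truncated controller in terms of $\gamma$ and the discarded values. A scaled controller reaches the largest threshold available to smooth finite-dimensional stabilizers designed from the truncated model. The sufficient conditions also cover drifts with a finite asymmetry constant. We have not determined the optimal dependence on that constant, or the smallest worst-case gain among all such stabilizers.

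\appendices
\section{Proofs for Stability and Performance}
We begin with two identities. Let $e=x-x'$ and $\Delta=f(x)-f(x')+Ba$, where $a$ is any input vector. Integrating $\partial f$ along the segment from $x'$ to $x$ and completing squares gives
\begin{align}
&\beta^2(2e^\top\Pi\Delta+\varepsilon|e|_\Pi^2)=|a+\beta^2B^\top\Pi e|^2\nonumber\\
&\hspace{18mm}-|a|^2-\beta^2|Ce|^2-\beta^2D_P(x,x'),\label{Pid}\\
&2e^\top\Pi^{-1}\Delta+\varepsilon|e|_{\Pi^{-1}}^2=|a|^2+\beta^2|Ce|^2\nonumber\\
&\hspace{18mm}-|a-B^\top\Pi^{-1}e|^2-D_Q(x,x').\label{Qid}
\end{align}
By Assumption~\ref{asm}, $0\le D_P\le\gamma^2D_Q$.

\subsection{Proof of Proposition~\ref{prop:kappa}}
\begin{IEEEproof}
By~\eqref{Qid} with $a=0$, $D_Q(x,x')$ is a fixed quadratic form evaluated at $(x-x',f(x)-f(x'))$. For odd $f$, the parallelogram law gives
\begin{align*}
D_Q(x,x')+D_Q(x,-x')=2D_Q(x,0)+2D_Q(x',0),
\end{align*}
and item 1) follows from $D_Q\ge0$. Item 2) follows from $|x-x'|_{R_0}^2\le2|x|_{R_0}^2+2|x'|_{R_0}^2$.

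Halving $\varepsilon$ adds $\varepsilon\Pi/2$ to $R_P$ and $\varepsilon\Pi^{-1}/2$ to $R_Q$. This preserves Assumption~\ref{asm}, since $\Pi\preceq\gamma^2\Pi^{-1}$. If $\partial f$ is bounded, item 2) then applies with $R_0=\varepsilon\Pi^{-1}/2$ and a large $\kappa$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:add}}
\begin{IEEEproof}
The right-hand side minus the left-hand side is
\begin{align*}
\frac{\sin(a+b)}{\sin a\sin b}\left|\zeta'-\frac{\zeta\sin b+\zeta''\sin a}{\sin(a+b)}\right|^2,
\end{align*}
which is nonnegative.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{IEEEproof}
Use unprimed symbols for model $j$ and primed symbols for model $j-1$. Put $\nu=\nu_j$, $\mu=\beta\nu$, $e=x-x'$, $a=u-u'$, and
\begin{align*}
h:=(E_j-E_{j-1})(f(x')+Bu').
\end{align*}
Then $\dot e=E_j\Delta+h$ and $\Pi h=\nu h$. Moreover, $E_je=e$ and $E_j$ commutes with $\Pi$. Since $a=-\beta^2B^\top\Pi e$, \eqref{Pid} yields
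\begin{align}
\beta^2\cD|e|_\Pi^2\le-|\zeta-\zeta'|^2+2\beta^2\nu e^\top h.
\label{step1}
\end{align}
Let $q=u-B^\top\Pi^{-1}x$, and define $q'$ likewise. Applying~\eqref{Qid} to the pairs $(x,x')$, $(x,0)$ and $(x',0)$ gives
\begin{align*}
\cD|e|_{\Pi^{-1}}^2&=|\zeta-\zeta'|^2-|q-q'|^2-D_Q(x,x')+2\nu^{-1}e^\top h,\\
\cD|x|_{\Pi^{-1}}^2&=|\zeta|^2-|q|^2-D_Q(x,0),\\
\cD|x'|_{\Pi^{-1}}^2&=|\zeta'|^2-|q'|^2-D_Q(x',0).
\end{align*}
The form $W:=2\kappa^2(|x|_{\Pi^{-1}}^2+|x'|_{\Pi^{-1}}^2)-|e|_{\Pi^{-1}}^2$ is at least $|x+x'|_{\Pi^{-1}}^2$. By~\eqref{kappa} and $\kappa\ge1$,
\begin{align}
\cD W\le2\kappa^2(|\zeta|^2+|\zeta'|^2)-|\zeta-\zeta'|^2-2\nu^{-1}e^\top h.
\label{step2}
\end{align}
Add $\mu^2$ times~\eqref{step2} to~\eqref{step1}. The terms in $h$ cancel. As $\kappa^2\mu^2=(1+\mu^2)\sin^2\theta_j$, we obtain
\begin{align*}
\frac{\cD(\beta^2|e|_\Pi^2+\mu^2W)}{1+\mu^2}
&\le2(|\zeta|^2+|\zeta'|^2)\sin^2\theta_j-|\zeta-\zeta'|^2\\
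&=-S_{2\theta_j}(\zeta',\zeta)\sin2\theta_j.
\end{align*}
Take $V_j:=(\beta^2|e|_\Pi^2+\mu^2W)/((1+\mu^2)\sin2\theta_j)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:loop}}
\begin{IEEEproof}
Put $e=x^0-x_c$, $b=ky-C_1x^0$, and
\begin{align*}
a=u^0+\beta^2B_1^\top\Pi_1x_c,\quad v=u^0+\beta^2B_1^\top\Pi_1x^0.
\end{align*}
Then $\zeta^0-\beta\eta=(a,-\beta b)$ and
\begin{align*}
\dot e=f_r(x^0)-f_r(x_c)+B_1a-\gamma^2Z^{-1}C_1^\top(C_1e+b).
\end{align*}
Apply~\eqref{Pid} and~\eqref{Qid} on ${\rm im}\,E_0$. Using $D_P\le\gamma^2D_Q$ and $\gamma^2\beta^2+1=\gamma^2$, we have
\begin{align*}
\cD|e|_Z^2\le{}&\gamma^2(|a|^2+\beta^2|C_1e|^2)-\beta^{-2}(|v|^2-|a|^2)\\
&+|C_1e|^2-2\gamma^2(C_1e)^\top(C_1e+b)\\
={}&\beta^{-2}(\gamma^2|a|^2-|v|^2)+\gamma^2(|b|^2-|C_1e+b|^2).
\end{align*}
Also, \eqref{Pid} for the pair $(x^0,0)$ gives $\beta^2\cD|x^0|_{\Pi_1}^2\le|v|^2-|\zeta^0|^2$. Therefore
\begin{align*}
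\beta\gamma\,\cD V_0\le\gamma^2|\zeta^0-\beta\eta|^2-|\zeta^0|^2=\beta\gamma S_\alpha(\zeta^0,\eta),
\end{align*}
as claimed.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first construct a storage function for the closed loop. Let $\Theta\le\alpha$. Set $x^N=x$, $u^N=u+w_u$, and $u^j=u^N+\beta^2B^\top\Pi(x-x^j)$. By the three lemmas, the positive definite form $\bar V:=\sum_{j=0}^NV_j$ satisfies
\begin{align}
\cD\bar V\le S_\alpha(\zeta^0,\eta)-S_\Theta(\zeta^0,\zeta^N),
\label{sum}
\end{align}
where
\begin{align*}
\zeta^N=(z_u+w_u,\beta z_y),\quad\eta=(\beta z_u/k,\,k(z_y+w_y)).
\end{align*}
Let $V(x,x_c)$ be the minimum of $\bar V$ over $x^0,\dots,x^{N-1}$. It is a positive definite quadratic form. At the minimizer, the gradient of $\bar V$ in these variables vanishes, and its gradient in $(x,x_c)$ is that of $V$. Since $(\dot x,\dot x_c)$ does not depend on the intermediate states, $\cD V$ equals $\cD\bar V$ evaluated at the minimizer.

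If $\varphi:=\alpha-\Theta>0$, Lemma~\ref{lem:add} bounds the right-hand side of~\eqref{sum} by $S_\varphi(\zeta^N,\eta)$. Hence
\begin{align}
\cD V\le S_\varphi(z_u+w_u,\tfrac{\beta}{k}z_u)+k^2S_\varphi(z_y+w_y,\tfrac{\beta}{k}z_y).
\label{key}
\end{align}

\begin{IEEEproof}[Proof of item 1)]
Put $c=\cos\varphi>\beta$ and $d=2\beta-c(1+\beta^2)$. For $k=1$, \eqref{key} reads
\begin{align*}
(\sin\varphi)\cD V\le-d|z|^2+2(c-\beta)z^\top w+c|w|^2.
\end{align*}
We have $\alpha-\Theta_\star=\pi/2-2\arctan\beta$, whose cosine is $2\beta/(1+\beta^2)$. Thus $d$ has the sign of $\Theta_\star-\Theta$. For $d\ge0$ and $w=0$, we get $\dot V\le-\varepsilon V$, which proves $\varepsilon$-stability.

For $d>0$, $\dot V$ is bounded by a multiple of $|w|^2$, so solutions exist for all time when $w\in L_2$. Integrate from the zero state over a finite interval and use the Cauchy--Schwarz inequality. The gain is then at most the positive root of $ds^2-2(c-\beta)s-c$. Since $(c-\beta)^2+cd=\beta^2\sin^2\varphi$, this root is
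\begin{align}
\frac{T}{\beta-T},\quad T:=\frac{\cos\varphi}{1+\sin\varphi}=\tan\Big(\frac\pi4-\frac\varphi2\Big).
\label{root}
\end{align}
Finally, $T=(T_0+\tau)/(1-T_0\tau)$ with $T_0=\tan(\frac12\arcsin\beta)=\beta\gamma/(\gamma+1)$. Substitution turns~\eqref{root} into~\eqref{gammar}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of item 2)]
If $\Theta<\alpha$, then $\beta/k=\cos\varphi$ and $k<1$. Direct expansion gives
\begin{align*}
S_\varphi(z+w,z\cos\varphi)=(|w|^2-|z|^2\sin^2\varphi)\cot\varphi.
\end{align*}
Applying this to both terms in~\eqref{key} yields
\begin{align*}
\cD V\le(|w|^2-k^2|z|^2\sin^2\varphi)\cot\varphi.
\end{align*}
This proves $\varepsilon$-stability and the gain bound $1/(k\sin\varphi)=\hat\gamma_r$. If $\Theta=\alpha$, then $k=\beta$, and $w=0$ implies $\eta=\zeta^N$. In this case~\eqref{sum} gives $\cD V\le0$ directly.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:compare}}
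\begin{IEEEproof}
Condition~\eqref{old} says that $\rho_r<\beta/(\beta+\gamma)$. The function $\arcsin$ is superadditive on $[0,1]$, so $\Theta\le2\arcsin(\rho_r/2)$ and $2\tau\le\rho_r/\sqrt{1-\rho_r^2/4}$. From $1-\gamma^{-1}<\beta$ and $(\gamma+\beta)\rho_r^2<\beta$, we get
\begin{align*}
\tfrac12(\gamma+1)(2-\gamma^{-1})<\gamma+\tfrac\beta2&<(\gamma+\beta)(1-\rho_r^2/4)\\
&\le(\gamma+\beta)\sqrt{1-\rho_r^2/4}.
\end{align*}
Consequently,
\begin{align*}
(\gamma+1)\tau<(\gamma+1)(2-\gamma^{-1})\tau<\rho_r(\gamma+\beta)<\beta.
\end{align*}
This proves $\gamma_r<\bar\gamma$. It also proves $\Theta<\Theta_\star$, because
\begin{align*}
\tan\frac{\Theta_\star}2=\frac{\beta-T_0}{1+\beta T_0}=\frac{\beta}{(\gamma+1)(2-\gamma^{-1})}.
\end{align*}
By~\eqref{root}, $\gamma_r=\cos\varphi/(\beta\sin\varphi+\beta-\cos\varphi)$. This exceeds $\hat\gamma_r$, since $\cos\varphi>\beta$.
\end{IEEEproof}

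\section{Proofs for Optimality}
\subsection{A Family of Balanced Plants}
Take distinct $\mu_j\in(0,g)$, where $g:=\beta\gamma=\cot\alpha$, and complex numbers $b_j,c_j$ with $|b_j|=|c_j|\ne0$. Form the column $\vb=(b_j)$, the row $\vc=[c_j]$, and $M={\rm diag}\{\mu_j\}$. Define $A_{jj}=|b_j|^2(\mu_j^2-1)/(2\mu_j)$ and, for $j\ne l$,
\begin{align}
A_{jl}=\frac{\mu_l(1+\mu_j^2)b_j\bar b_l-\mu_j(1+\mu_l^2)\bar c_jc_l}{\mu_j^2-\mu_l^2}.
\label{family}
\end{align}
Comparing entries shows that
\begin{align}
\begin{aligned}
MA+A^*M&=M\vb\vb^*M-\vc^*\vc,\\
AM+MA^*&=M\vc^*\vc M-\vb\vb^*.
\end{aligned}
\label{ARE}
\end{align}
For any real diagonal $\Omega$, the plant with
\begin{align*}
f(x)=(A+\ii\Omega-\tfrac\varepsilon2I)x,\quad B=\beta^{-1/2}\vb,\quad C=\beta^{-1/2}\vc
\end{align*}
therefore has $R_P=R_Q=0$ for $\Pi=M/\beta$. A complex plant is regarded as a real plant of twice the dimensions, in which each characteristic value occurs twice. For $\varepsilon=0$ and $w=0$, rescaling the state gives
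\begin{align}
\dot x=(A+\ii\Omega)x+\vb u,\quad\beta y=\vc x.
\label{scaled}
\end{align}

In both proofs below we may assume $\Theta<\pi$. Indeed, $2\theta_j<\pi-2\alpha$, so the first partial sum in~\eqref{Theta} that exceeds $\alpha$ is less than $\pi$. The remaining values can be assigned to decoupled states $\dot x_j=-\varepsilon x_j/2$, which preserve $R_P=R_Q=0$ and any instability.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Take $\Omega=0$, $b_j=1$, $c_j=\pm1$, and put $\sigma_j=c_j\mu_j$. For the discarded states, choose $\sigma_{r+j}=\beta\nu_j$. We work with $\varepsilon=0$ first. Passing to $\varepsilon>0$ subtracts $\varepsilon I/2$ from the state matrices of both the plant and the controller.

{\it Steady states.} By~\eqref{family}, $F:=A-\vb\vb^\top M$ has entries
\begin{align*}
F_{jl}=-c_l\frac{1+\sigma_l^2}{\sigma_j+\sigma_l}.
\end{align*}
Cauchy's determinant formula gives
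\begin{align*}
\det(-F)=\prod_j\frac{1+\mu_j^2}{2\mu_j}\prod_{j<l}\Big(\frac{\sigma_j-\sigma_l}{\sigma_j+\sigma_l}\Big)^2>0,
\end{align*}
and the same holds for the leading $r\times r$ block $F_r$. Let $\zeta=(u,\beta y)$ and $\eta=(\beta u/k,ky)$. After $x_c$ is divided by $\beta^{1/2}$, the plant~\eqref{scaled} and the controller can be written as
\begin{align*}
\dot x&=Fx+\vb v,&\zeta&=\Big(v-\sum_l\mu_lx_l,\ \sum_lc_lx_l\Big),\\
\dot x_c&=F_rx_c+L\hat v,&\eta&=\Big(-\sum_l\mu_lx_{c,l},\ \hat v+\sum_lc_lx_{c,l}\Big),
\end{align*}
where $L_j=\gamma^2\sigma_j/(g^2-\sigma_j^2)$. For $q\in\{r,n\}$, put
\begin{align*}
\Phi_q(\xi)=\prod_{l\le q}\frac{\xi-\sigma_l}{\xi+\sigma_l},\quad\psi_q=2\sum_{l\le q}\arctan\sigma_l,
\end{align*}
so that $\Phi_q(\ii)=e^{\ii\psi_q}$. Let $h=\Phi_r(g)=1/\Phi_r(-g)>0$. Define real vectors $x$ and $x_c$ by the partial fraction expansions
\begin{align*}
&\Phi_n(\xi)=1-\sum_{l\le n}\frac{(1+\sigma_l^2)c_lx_l}{\xi+\sigma_l},\\
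&\frac{\gamma^2\Phi_r(\xi)}2\Big(\frac{h^{-1}}{g-\xi}-\frac h{g+\xi}\Big)\\
&\hspace{20mm}=\frac{\gamma^2\xi}{g^2-\xi^2}-\sum_{l\le r}\frac{(1+\sigma_l^2)c_lx_{c,l}}{\xi+\sigma_l}.
\end{align*}
Evaluation at $\xi=\sigma_j$ shows that $x$ and $x_c$ are the steady states for $v=1$ and $\hat v=1$. Evaluation at $\xi=\ii$, with $1+g^2=\gamma^2$, gives their outputs:
\begin{align}
\zeta=(\cos\psi_n,\sin\psi_n),\quad\eta=\varrho(\cos\chi,\sin\chi).
\label{dc}
\end{align}
Here $\varrho>0$, $\chi=\psi_r+\alpha'$, and $\alpha'\in(0,\pi)$ is determined by $\cot\alpha'=g(1-h^2)/(1+h^2)$. In particular, $\chi-\psi_n=\alpha'-\Theta$.

{\it Choice of the retained values.} We claim that $\chi$ can be given any prescribed value $\chi_0$ modulo $2\pi$, with $\alpha'$ arbitrarily close to $\alpha$. Choose $\delta>0$ with $\pi-\alpha+2\delta\equiv\chi_0$. For large $q$, there are $t_1,\dots,t_q$ such that the $2q$ numbers $t_l$ and $t_l+\delta/q$ are distinct points of $(\theta_1,\pi/2-\alpha)$. Set $r=2q+1$ and
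\begin{align*}
\sigma_{2l}=\tan(t_l+\delta/q),\quad\sigma_{2l+1}=-\tan t_l.
\end{align*}
As $\sigma_1\uparrow g$, we have $h\to0$, $\alpha'\to\alpha$, and $\chi\to\pi-\alpha+2\delta$. If $\sigma_2$ varies in a small interval, the convergence is uniform and the limit of $\chi$ is strictly increasing in $\sigma_2$. The intermediate value theorem proves the claim. After the states are sorted, these plants belong to $\mathcal L$ for each $\varepsilon>0$. Along the resulting sequence, $\chi-\psi_n\to\varphi=\alpha-\Theta$.

\begin{IEEEproof}[Proof of item 1)]
For $k=1$, the loop is closed by $\zeta_1-\eta_1/\beta=0$ and $\eta_2-\zeta_2/\beta=0$. Append these two expressions to $(-\dot x,-\dot x_c)$, and regard the result as a linear map of $(x,x_c,v,\hat v)$. Its lower right block is $I_2$. Computing its determinant by both Schur complements shows that the closed-loop matrix $\cA$ satisfies
\begin{align*}
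&\frac{\det(-\cA)}{\det(-F)\det(-F_r)}
=\varrho\Big(\cos\psi_n\sin\chi-\frac{\sin\psi_n\cos\chi}{\beta^2}\Big)\\
&=\frac{\varrho}{2\beta^2}\big[(1+\beta^2)\sin(\chi-\psi_n)-(1-\beta^2)\sin(\chi+\psi_n)\big].
\end{align*}
Choose $\chi_0=\pi/4+\varphi/2$. The bracket tends to $(1+\beta^2)\sin\varphi-(1-\beta^2)$. This is negative for $\Theta_\star<\Theta<\pi$, since $\sin(\alpha-\Theta_\star)=(1-\beta^2)/(1+\beta^2)$. Thus $\cA$ eventually has a positive real eigenvalue, which stays positive for small $\varepsilon>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of items 2) and 3)]
The upper bounds come from Theorem~\ref{thm:main}. By~\eqref{dc}, the transfer functions satisfy $\beta G(0)=\tan\psi_n$ and $\beta K_r^k(0)=k^2\cot\chi$. The loop equations are
\begin{align*}
z_y=G(z_u+w_u),\quad z_u=K_r^k(z_y+w_y).
\end{align*}
For item 2), take $\chi_0=\pi/4+\varphi/2$. Then $G(0)$ and $K_r(0)$ both tend to $T/\beta<1$, with $T$ as in~\eqref{root}. At zero frequency, the response to $w=(1,1)$ tends to $\gamma_r(1,1)$.

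For item 3), take $\chi_0=\pi/2$. Then $K_r^k(0)=0$ and $G(0)\to\hat\gamma_r$, so the response to $w=(1,0)$ tends to $(0,\hat\gamma_r)$.

For each plant far enough along either sequence, the zero-frequency response is continuous in $\varepsilon$ at $0$. The gain is at least the norm of the zero-frequency transfer matrix, which proves the lower bounds.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:universal}}
\begin{IEEEproof}
We find a frequency at which the controller has a small margin, and then add discarded states that resonate there.

Choose $\theta_0\in(\theta_1,\pi/2-\alpha)$ with $\pi/2-\theta_0<\Theta$. Use the complex family with indices $0,\dots,N$, where $\mu_0=\beta\nu_0=\tan\theta_0$, $\mu_j=\beta\nu_j$, $b_0=c_0=1$, and $\Omega_{00}=0$. Put $a_0=\cot2\theta_0$ and $a_1=1/\sin2\theta_0$. Whatever the remaining data are, the truncation of~\eqref{scaled} is $1/(s+a_0)$. Let $G_r$ be the corresponding real model.

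For a $C^1$ system, local exponential stability is equivalent to a Hurwitz linearization, and an eigenvalue with positive real part implies instability~\cite[Corollary~4.3 and Theorem~4.7]{Khalil:02}. We may therefore assume that $K$ is linear.

{\it Step 1: A critical frequency.} After complexification, the real form of~\eqref{scaled} splits into two channels, namely~\eqref{scaled} and its conjugate. Close the second channel of $K$ with $1/(s+a_0)$. This leaves a scalar complex controller $K'$, from $\beta y$ to $u$, that internally stabilizes $1/(s+a_0)$. We need the margin bound of~\cite{GM:89} for $K'$, and prove it directly.

The row vector
\begin{align*}
Y(s)=\frac{s+a_1}{s+a_0-K'(s)}\begin{bmatrix}1&-K'(s)\end{bmatrix}
\end{align*}
is stable and proper. Its product with the column $(s+a_0,1)$ is $s+a_1$. Since $a_0+a_1=\cot\theta_0$, we obtain $|Y(a_1)|\ge2a_1\sin\theta_0=1/\cos\theta_0$.

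Let $\varphi_0\in(0,\pi/2]$ be the angle between the complex lines spanned by $(\ii\omega+a_0,1)$ and $(K'(\ii\omega),1)$. As $a_1^2=1+a_0^2$, we have $\sin\varphi_0=1/|Y(\ii\omega)|$. By the maximum principle, $\inf_\omega\varphi_0\le\pi/2-\theta_0<\Theta$. By continuity, we can fix $\omega\ne0$ such that $\varphi_0<\Theta$ and $\ii\omega$ is not an eigenvalue of the state matrix of $K'$.

{\it Step 2: An auxiliary trajectory.} Let $\tilde A$ and $\tilde F$ be the matrices $A$ and $F$ for the indices $1,\dots,N$ alone, with $b_j=c_j=1$. By~\eqref{ARE}, $\tilde F$ has no eigenvalue in the open right half-plane, and it is invertible by Cauchy's formula. For $\lambda\ge0$ and the all-ones vector $\mathbf 1$, put
\begin{align*}
\tilde x=(\lambda I-\tilde F)^{-1}\mathbf 1,\quad\tilde u=1-\sum_j\mu_j\tilde x_j,\quad\tilde y=\sum_j\tilde x_j.
\end{align*}
Then $\tilde x\ne0$ and $\lambda\tilde x=\tilde A\tilde x+\mathbf 1\tilde u$. The pair $(\tilde u,\tilde y)$ equals $(\cos\Theta,\sin\Theta)$ at $\lambda=0$ by~\eqref{dc}, and tends to $(1,0)$ as $\lambda\to\infty$. Since $0<\varphi_0<\Theta<\pi$, we can fix $\lambda>0$ with
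\begin{align}
\tilde u\sin\varphi_0=|\tilde y|\cos\varphi_0.
\label{hit}
\end{align}
Replacing every $c_j$ by the same unimodular number $U$ leaves $\tilde A$ unchanged and turns the output into $U\tilde y$.

{\it Step 3: Attaching the retained state.} For any member of the family, let $J={\rm diag}\{1,-1\}$ and $d_l=(\bar b_l,-c_l)$. The condition $|b_l|=|c_l|$ means $d_l^*Jd_l=0$. Associate with $(x,u)$ the function
\begin{align}
H(\xi)=\begin{bmatrix}u\\0\end{bmatrix}+\sum_l\frac{x_l}{\xi^2-\mu_l^2}
\begin{bmatrix}\mu_l(1+\xi^2)\bar b_l\\-\xi(1+\mu_l^2)c_l\end{bmatrix}.
\label{H}
\end{align}
Its residue at $\mu_l$ is $\frac12(1+\mu_l^2)x_ld_l$. By~\eqref{family},
\begin{align}
H(\ii)=(u,\ii\vc x),\quad\lim_{\xi\to\mu_j}d_j^*JH(\xi)=(Ax+\vb u)_j.
\label{Hprop}
\end{align}
Conversely, suppose that a rational $H$ is bounded at infinity, satisfies $H(-\xi)=JH(\xi)$, and has no poles except simple ones at $\pm\mu_l$, with residue at $\mu_l$ parallel to $d_l$. Then it has the form~\eqref{H}, because subtracting the sum with matching residues leaves a constant vector fixed by $J$.

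Let $\ell=(a_1-\ii\omega)/(a_1+\ii\omega)$ and
\begin{align*}
\Psi(\xi)=\frac1{\xi^2-\mu_0^2}\begin{bmatrix}
\xi^2+\ell\mu_0^2&-(1+\ell)\mu_0\xi\\
-(1+\ell)\mu_0\xi&\ell\xi^2+\mu_0^2
\end{bmatrix}.
\end{align*}
Clearly $\Psi(-\xi)=J\Psi(\xi)J$. Since $|\ell|=1$, multiplication shows that $\Psi(\ii)$ is unitary and that $\Psi(\xi)^*J\Psi(\xi)=J$ for real $\xi\ne\pm\mu_0$.

Let $\tilde H$ be the function~\eqref{H} of $(\tilde x,\tilde u)$ for the auxiliary system, whose residue directions all equal $\tilde d=(1,-U)$. Define the remaining plant data by $d_j=\Psi(\mu_j)\tilde d$ for $j\ge1$. They are admissible, since $d_j\ne0$ and $d_j^*Jd_j=0$. For $d_0=(1,-1)$, we compute
\begin{align*}
\operatorname*{Res}_{\xi=\mu_0}\Psi=\frac{(1+\ell)\mu_0}2d_0d_0^\top,\quad
\lim_{\xi\to\mu_0}d_0^*J\Psi=\frac{1-\ell}2d_0^\top.
\end{align*}
Thus $H:=\Psi\tilde H$ has the form~\eqref{H} for some $(x,u)$, with $x_j=\tilde x_j$ for $j\ge1$ and $x_0=(1+\ell)d_0^\top\tilde H(\mu_0)/(2a_1)$. By~\eqref{Hprop},
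\begin{align}
\begin{aligned}
(Ax+\vb u)_0&=a_1\frac{1-\ell}{1+\ell}x_0=\ii\omega x_0,\\
(Ax+\vb u)_j&=(\lambda+\ii\omega_j)x_j,\quad j\ge1.
\end{aligned}
\label{rows}
\end{align}
The second line follows by expanding $\Psi$ to first order at $\mu_j$, which gives
\begin{align*}
\ii\omega_j=\tfrac12(1+\mu_j^2)\,\tilde d^*\Psi(\mu_j)^*J\Psi'(\mu_j)\tilde d.
\end{align*}
Each $\omega_j$ is real, because differentiating $\Psi^*J\Psi=J$ shows that $\Psi^*J\Psi'$ is skew-Hermitian.

Evaluation at $\xi=\ii$ gives $(u,\vc x)=W(\tilde u,U\tilde y)$, where $W={\rm diag}\{1,-\ii\}\Psi(\ii){\rm diag}\{1,\ii\}$ is unitary and independent of $U$. Its first column is proportional to $(1-\ell\mu_0^2,(1+\ell)\mu_0)$, hence to $(\ii\omega+a_0,1)$. Therefore $W^{-1}(K'(\ii\omega),1)$ is proportional to $(\cos\varphi_0,U_0\sin\varphi_0)$ for some $|U_0|=1$. Choose $U$ such that $U\tilde y=U_0|\tilde y|$. Then~\eqref{hit} yields
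\begin{align}
u=K'(\ii\omega)\vc x.
\label{match}
\end{align}

{\it Step 4: An unstable eigenvalue.} For $\delta>0$ and $j\ge1$, replace $(b_j,c_j)$ by $\sqrt\delta(b_j,c_j)$ and set $\Omega_{jj}=\omega-\delta\omega_j$. The resulting plant $G$ satisfies items 1) and 2). After the discarded states are multiplied by $\sqrt\delta$, its first channel is
\begin{align*}
\dot x_0&=(Ax+\vb u)_0,\qquad\beta y=\vc x,\\
\dot x_j&=\ii\omega x_j+\delta\big((Ax+\vb u)_j-\ii\omega_jx_j\big),\quad j\ge1,
\end{align*}
with $A$, $\vb$, $\vc$ from Step 3. Listing $x_1,\dots,x_N$ last, the complexified closed-loop matrix takes the form
\begin{align*}
\begin{bmatrix}\cA_{11}(\delta)&\cA_{12}(\delta)\\ \delta\cA_{21}&\ii\omega I+\delta\cA_{22}\end{bmatrix},
\end{align*}
where the first block row is affine in $\delta$. The spectrum of $\cA_{11}(0)$ consists of that of $\Gamma(G_r,K)$ and of $-\ii\omega$, which comes from the discarded states of the conjugate channel. It does not contain $\ii\omega$.

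For small $\delta$ and bounded $s$, the number $\ii\omega+\delta s$ is therefore an eigenvalue if and only if
\begin{align*}
\det\big(sI-\cA_{22}-\cA_{21}((\ii\omega+\delta s)I-\cA_{11}(\delta))^{-1}\cA_{12}(\delta)\big)
\end{align*}
vanishes. As $\delta\to0$, this function converges locally uniformly to a monic polynomial in $s$.

This polynomial vanishes at $\lambda$. To see this, let $X$ consist of $x_0$, the state response of $K'$ to the input $\vc x$ at frequency $\omega$, and zeros for the conjugate discarded states. Then~\eqref{rows} and~\eqref{match} say that
\begin{align*}
\ii\omega X=\cA_{11}(0)X+\cA_{12}(0)\tilde x,\quad\lambda\tilde x=\cA_{21}X+\cA_{22}\tilde x,
\end{align*}
and $\tilde x\ne0$. By Hurwitz's theorem on zeros of analytic functions, $\Gamma(G,K)$ has an eigenvalue $\ii\omega+\delta(\lambda+o(1))$. Its real part is positive for small $\delta$, which proves item 3).
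\end{IEEEproof}

\end{document}
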